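# The Planning Spectrum Beyond ATL\* — Eight Quantifiers, Nine Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Pistore and Vardi identified eight path quantifiers that say in which sense a plan achieves an LTL goal in a nondeterministic domain. They conjectured that their language is incomparable with the game logic ATL\*. We prove this conjecture, read as a statement about the existence of plans in finite, fully observable domains.

More generally, we determine, for every quantifier, every LTL formula and every set of quantifiers added to ATL\*, whether the existence of a plan is definable in the resulting logic. For instance, a strong cyclic goal $AE.\varphi$ is definable in ATL\* if and only if $\varphi$ is a safety property. The extensions of ATL\* form exactly nine distinct logics, and $AE$ is the only quantifier that defines all the others. The lower bounds hold already on turn-based domains. On turn-based domains with at most $n$ states, the least nesting depth of an ATL\* formula for strong cyclic reachability is $\Theta(n)$.

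## 1. Introduction

A plan for a nondeterministic domain has many executions. A *strong* plan satisfies an LTL formula $\varphi$ on all of them, and a *weak* plan on at least one. Pistore and Vardi (2007) describe intermediate requirements by games in which a hostile player $A$ and a friendly player $E$ take turns in extending an execution. For example, $AE.\varphi$ asks that every finite execution can be completed to one that satisfies $\varphi$, which generalizes *strong cyclic* planning (Daniele, Traverso, & Vardi, 1999). They prove that every sequence of turns is equivalent to one of eight, ordered by implication as follows:

$$
\begin{array}{ccccccccc}
A&\Rightarrow&AEA&\Rightarrow&(AE)^\omega&\Rightarrow&AE\\
&&\Downarrow&&\Downarrow&&\Downarrow\\
&&EA&\Rightarrow&(EA)^\omega&\Rightarrow&EAE&\Rightarrow&E
\end{array}
$$

That these eight quantifiers differ does not show that they call for eight kinds of planning. One might run a weak planner, mark the states where it succeeds, run a strong planner on a goal that mentions the marks, and so on. Schemes of this kind are the formulas of ATL\* (Alur, Henzinger, & Kupferman, 2002), and Pistore and Vardi conjectured that their logic and ATL\* are incomparable.

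The conjecture needs a reading. On a *given* execution tree, every goal $\alpha.\varphi$ can be expressed in CTL\* (Berwanger, Grädel, & Kreutzer, 2003), hence in ATL\*. The question that remains, and the one we study, is whether ATL\* can express that a plan for $\alpha.\varphi$ *exists*.

In this paper we determine how far nesting can reduce the spectrum. Let ATL\*$[\Gamma]$ be ATL\* with a modality "there is a plan for $\beta.\psi$" for each quantifier $\beta\in\Gamma$. On finite domains, $A$, $E$ and $EA$ add nothing to ATL\*, while each of the other five quantifiers does. Their relative power is given by the following diagram, where $\alpha\to\beta$ means that $\alpha$ can be defined from $\beta$:

$$
\begin{array}{ccccc}
AEA&\to&(AE)^\omega&\to&AE\\
\uparrow&&\uparrow&&\uparrow\\
EA&\to&(EA)^\omega&\to&EAE
\end{array}
\tag{1}
$$

This is the middle of the first diagram with its vertical arrows reversed. We prove that there are no definitions beyond those that follow from (1), even when several quantifiers are combined. Hence there are exactly nine logics.

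We also settle the question for each individual goal. The position of $\varphi$ in the safety-progress hierarchy may allow $\alpha$ to be replaced by a simpler quantifier. We show that this replacement is the only saving that a particular $\varphi$ ever permits.

One of the lower bounds is quantitative. For any fixed $\varphi$ that is not a safety property, an ATL\* formula that defines $AE.\varphi$ on the turn-based domains with at most $n$ states has nesting depth $\Omega(n)$. For reachability, this is matched by the classical procedure that alternates weak planning with pruning.

Sections 2 and 3 fix the background. Section 4 introduces the logics and proves the translations in (1). Section 5 contains the lower bounds and the classification. Section 6 treats reachability and Markov decision processes, and Section 7 discusses earlier work.

## 2. Preliminaries

### 2.1 Temporal Logic and Topology

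Fix a finite nonempty set $\mathit{Prop}$ of propositions, and let $\Sigma=2^{\mathit{Prop}}$. LTL has the usual operators $\mathrm X,\mathrm U,\mathrm F,\mathrm G$. For a finite word $r$ and a set $\Psi$ of infinite words, let $r^{-1}\Psi=\{x: rx\in\Psi\}$.

The infinite paths of a leafless, finitely branching tree form a compact metrizable space. Its basic open sets are the *cones*, where the cone of a finite path consists of its infinite extensions. A set is *comeager* if it contains a countable intersection of dense open sets. By Baire's theorem, a comeager set is dense and is not a countable union of nowhere dense sets.

**Definition 1 (safety-progress classes; Manna & Pnueli, 1990).** An LTL formula is a *safety*, *recurrence* or *persistence* property if its set of models in $\Sigma^\omega$ is, respectively, closed, $G_\delta$ or $F_\sigma$. It is an *obligation* property if it is both a recurrence and a persistence property.

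Every safety property is an obligation property.

### 2.2 Automata Theory

A deterministic Muller automaton accepts a word if the set of states visited infinitely often belongs to a given family $\mathit{Acc}$. A *loop* is the set of states of a nonempty closed walk that is reachable from the initial state. We use two classical results.

**Theorem 1 (Thomas, 1981; McNaughton & Papert, 1971; Kamp, 1968).** Every LTL formula has an equivalent counter-free deterministic Muller automaton. In a counter-free automaton, the set of finite words leading from one given state to another is first-order definable. Every first-order definable set of infinite words is definable in LTL.

**Theorem 2 (Landweber, 1969).** The language of a deterministic Muller automaton is $G_\delta$ if and only if every loop that contains an accepting loop is accepting.

The next lemma extracts the words from which our domains will be built. Given words $u,v_0,v_1$ and $x\in\{0,1\}^\omega$, write $h(x)=u\,v_{x_0}v_{x_1}\cdots$.

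**Lemma 3.** Let $\varphi$ be an LTL formula.

- (a) If $\varphi$ is not a safety property, there are $u,v$ and an ultimately periodic $y$ such that $uv^\omega\not\models\varphi$, and $uv^ky\models\varphi$ for all $k\ge0$.
- (b) If $\varphi$ is not a persistence property, there are $u,v_0,v_1$ such that $h(x)\models\varphi$ iff $x$ has infinitely many 1s.
- (c) If $\varphi$ is not a recurrence property, there are $u,v_0,v_1$ such that $h(x)\models\varphi$ iff $x$ has finitely many 0s.

We can take $u$ nonempty, $v,v_0,v_1$ of length at least two, and $v_0,v_1$ with the same first letter.

**Proof.** Take a deterministic Muller automaton for $\varphi$.

For (a), the words that violate $\varphi$ but lie in the closure of its models form a nonempty $\omega$-regular set, which contains some $uv^\omega$. After appending copies of $v$ to $u$ and replacing $v$ by a power, the length conditions hold and $u$ and $uv$ lead to the same state. Since $u$ is a prefix of a model, this state accepts some ultimately periodic $y$.

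For (c), Theorem 2 gives an accepting loop $K$ inside a rejecting loop $K'$. Let $u$ be a nonempty word leading to some $z\in K$. Let $v_1$, of length at least two, lead from $z$ to $z$ through exactly the states of $K$. Let $v'$ do the same for $K'$, and put $v_0=v_1v'$.

For (b), apply (c) to $\neg\varphi$ and exchange 0 and 1. ∎

## 3. Planning Domains, Plans, and Goals

**Definition 2 (domain).** A *domain* has a finite set of states labelled by letters of $\Sigma$, and an initial state. Each state has a finite nonempty set of actions, and each action has a nonempty set of states as its *outcomes*. The domain is *turn-based* if every state either has a single action or has only actions with a single outcome.

Pistore and Vardi identify states with valuations. We allow states to share a label, which amounts to having state variables that the formulas do not mention. A fixed goal can then be posed on domains of any size.

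**Definition 3 (plan).** A *plan from $s$* chooses an action of the last state after every finite execution starting in $s$. The execution may continue with any outcome of that action. The finite executions form the *execution tree* of the plan.

**Definition 4 (path quantifiers).** Let $P$ be a set of infinite executions of a plan. In the game $\alpha.P$, the players extend a finite execution by finitely many steps, starting from the root and moving in the order given by $\alpha$. If $\alpha$ is finite, the last move produces an infinite execution. If $\alpha$ is infinite, $E$ follows a map $\xi$ from finite executions to finite extensions, and every infinite execution that extends all positions of the play is a possible result. The plan *satisfies* $\alpha.P$ if $E$ can ensure that the result is in $P$. For a *goal* $\alpha.\varphi$, we take $P$ to be the set of executions whose labels satisfy $\varphi$.

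The infinite games are Banach–Mazur games, and the following reading is well known (see Berwanger et al., 2003; Varacca & Völzer, 2006).

**Lemma 4.** A plan satisfies $\alpha.P$ exactly under the following condition on $P$.

| $\alpha$ | condition | $\alpha$ | condition |
|---|---|---|---|
| $A$ | contains every execution | $E$ | is nonempty |
| $AEA$ | contains a dense open set | $EA$ | contains a cone |
| $(AE)^\omega$ | is comeager | $(EA)^\omega$ | is comeager in some cone |
| $AE$ | is dense | $EAE$ | is dense in some cone |

**Proof.** The finite cases restate the definition.

Suppose that $\xi$ wins $(AE)^\omega.P$. The union $U_k$ of the cones of $\xi(p)$, over $|p|\ge k$, is dense and open. If $x\in\bigcap_kU_k$, player $A$ can always move to a longer prefix $p$ of $x$ such that $\xi(p)$ is also a prefix of $x$. So $x$ is a possible result, and $x\in P$.

Conversely, suppose that $P\supseteq\bigcap_kV_k$ with each $V_k$ dense and open. Player $E$ wins by taking for $\xi(p)$ a proper extension of $p$ whose cone lies in $V_0\cap\dots\cap V_{|p|}$.

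For $(EA)^\omega$, argue in the same way inside the cone chosen by the first move. ∎

**Lemma 5.** The following goals are satisfied by the same plans.

1. For a recurrence property $\varphi$: $AE.\varphi$ and $(AE)^\omega.\varphi$; also $EAE.\varphi$ and $(EA)^\omega.\varphi$.
2. For a persistence property $\varphi$: $(AE)^\omega.\varphi$ and $AEA.\varphi$; also $(EA)^\omega.\varphi$ and $EA.\varphi$.
3. For a safety property $\varphi$: $AE.\varphi$ and $A.\varphi$.

**Proof.** The map from executions to their labels is continuous. In any cone, a dense $G_\delta$ set is comeager, a comeager $F_\sigma$ set has dense interior, and a dense closed set is everything. ∎

We will often replace the labels by another *colouring* $\kappa$ of the states, with a finite set $C$ of colours. A plan *$\alpha$-wins* $\Psi\subseteq C^\omega$ if it satisfies $\alpha.\{x:\kappa(x)\in\Psi\}$. A state $\alpha$-wins $\Psi$ if some plan from it does. A plan with a single infinite execution wins $\Psi$, for any $\alpha$, iff the colour word of that execution is in $\Psi$.

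**Lemma 6.** If $\alpha$ begins with $A$ (respectively $E$), a plan from $s$ $\alpha$-wins $\Psi$ iff its subplan at every (respectively some) outcome of its first action $\alpha$-wins $\kappa(s)^{-1}\Psi$. Hence $s$ $\alpha$-wins $\Psi$ iff it has an action of which every (respectively some) outcome $\alpha$-wins $\kappa(s)^{-1}\Psi$.

**Proof.** The children of the root partition the executions into finitely many cones. Each condition in the left half of Lemma 4 holds iff it holds in all of these cones. Each condition in the right half holds iff it holds in one of them. Subplans at different outcomes can be chosen independently. ∎

## 4. Logics of Planning Quantifiers

### 4.1 Definability

**Definition 5 (ATL\*$[\Gamma]$).** Let $\Gamma$ be a subset of the six quantifiers in (1). The state formulas of ATL\*$[\Gamma]$ are

$$\theta::=q\mid\neg\theta\mid\theta\wedge\theta\mid\langle\beta\rangle\psi,$$

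where $q\in\mathit{Prop}$, $\beta\in\Gamma\cup\{A,E\}$, and $\psi$ is an LTL formula whose atoms are state formulas. A state satisfies $\langle\beta\rangle\psi$ if some plan from it satisfies $\beta.\psi$. The *depth* of a formula is the nesting depth of its modalities $\langle\beta\rangle$.

ATL\*$[\emptyset]$ is ATL\* for two agents: the planner, and an environment that selects an outcome after seeing the action. The planner's modality is $\langle A\rangle$, and that of both agents together is $\langle E\rangle$. The empty coalition gives $\neg\langle E\rangle\neg$, and by determinacy the environment gives $\neg\langle A\rangle\neg$.

**Definition 6 (definable goal).** A goal $\alpha.\varphi$ is *definable* in ATL\*$[\Gamma]$ if some formula of this logic holds at the initial state of exactly those domains that have a plan for $\alpha.\varphi$.

**Example 1.** A tempting definition of $AE.\mathrm Fq$ is $\langle A\rangle\mathrm G\langle E\rangle\mathrm Fq$. Consider a robot that can keep holding a vase, or try to put it on a shelf at the risk of breaking it. Holding the vase forever keeps the goal reachable, so the formula is true. Yet there is no strong cyclic plan, because a plan that ever tries may break the vase. The two modalities are witnessed by different plans.

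### 4.2 Translations

Let $\preceq$ be the partial order generated by the arrows of (1). Let ${\downarrow}\Gamma$ consist of $EA$ and all quantifiers $\alpha$ with $\alpha\preceq\beta$ for some $\beta\in\Gamma$.

**Theorem 7.** ATL\*$[{\downarrow}\Gamma]$ and ATL\*$[\Gamma]$ have the same expressive power.

**Proof.** Let $\psi$ be a path formula, and take a counter-free deterministic Muller automaton for it, reading valuations of its atoms. For a finite execution $p$, let $z(p)$ be the automaton state reached just before the last state of $p$ is read. By Theorem 1 there are LTL formulas with the following meanings.

- $\psi_z$: the word is accepted from $z$.
- $\psi_{z,K}$, for $K\in\mathit{Acc}$: the run from $z$ stays in $K$ and visits each state of $K$ infinitely often. This is a recurrence property, and it implies $\psi_z$.
- $\mathrm{Hit}(\chi_z)$, for a family of state formulas $\chi_z$: some prefix $p$ is a *hit*, meaning that its last state satisfies $\chi_{z(p)}$.

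We claim the following equivalences.

$$
\begin{aligned}
\text{(i)}&&\langle EA\rangle\psi&\equiv\langle E\rangle\,\mathrm{Hit}(\langle A\rangle\psi_z)\\
\text{(ii)}&&\langle (EA)^\omega\rangle\psi&\equiv\langle E\rangle\,\mathrm{Hit}(\langle (AE)^\omega\rangle\psi_z)\\
\text{(iii)}&&\langle EAE\rangle\psi&\equiv\langle E\rangle\,\mathrm{Hit}(\langle AE\rangle\psi_z)\\
\text{(iv)}&&\langle AEA\rangle\psi&\equiv\langle (AE)^\omega\rangle\,\mathrm{Hit}(\langle A\rangle\psi_z)\\
\text{(v)}&&\langle (AE)^\omega\rangle\psi&\equiv\langle AE\rangle\,\mathrm{Hit}\big(\textstyle\bigvee_K\langle AE\rangle\psi_{z,K}\big)\\
\text{(vi)}&&\langle (EA)^\omega\rangle\psi&\equiv\langle E\rangle\,\mathrm{Hit}\big(\textstyle\bigvee_K\langle EAE\rangle\psi_{z,K}\big)
\end{aligned}
$$

*Left to right.* Keep the same plan. In (i)–(iii), the root of the cone given by Lemma 4 is a hit. In (iv), every finite execution extends to a hit, so $\mathrm{Hit}$ holds on a dense open set.

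For (v) and (vi), it suffices to show that $p$ extends to a hit whenever $\psi$ is comeager in the cone of $p$. Let $P(p',K)$ be the set of extensions of $p'$ whose suffix from the last state of $p'$ satisfies $\psi_{z(p'),K}$. The executions through $p$ that satisfy $\psi$ are covered by the countably many sets $P(p',K)$ with $p'$ extending $p$. By Baire's theorem, one of these sets is dense in the cone of some $p''$ extending $p'$. Within that cone, $P(p',K)\subseteq P(p'',K)$. So the subplan at $p''$ satisfies $AE.\psi_{z(p''),K}$, and $p''$ is a hit for both (v) and (vi).

*Right to left.* Follow the given plan until the first hit, and there switch to a plan that witnesses the hit. In the cone of a first hit, $\psi$ now holds:

- everywhere in (i) and (iv);
- on a comeager set in (ii) and (v);
- on a dense set in (iii);
- on a set that is comeager in a subcone in (vi).

For (v) and (vi) this uses Lemma 5(1). In (i)–(iii) and (vi) there is at least one first hit. In (iv) and (v) the cones of the first hits have dense union. Lemma 4 gives the left-hand side in each case.

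By (i), $EA$ can always be eliminated. By (ii)–(vi), the source of each remaining arrow of (1) can be eliminated in favour of its target, replacing innermost occurrences first. ∎

## 5. Lower Bounds

We now show that Lemma 5 and Theorem 7 account for all definable goals. Each construction gives two sequences of turn-based domains, one solvable and one not, that no formula of the logic in question tells apart.

### 5.1 Hubs and Moves

Fix words $u,v_0,v_1$ as in Lemma 3, taking $v_0=v_1=v$ in case (a). We use three components.

- A *hub* is a state labelled by the common first letter of $v_0$ and $v_1$.
- A *move of type $b$* is a chain of $|v_b|-1$ new states, labelled by the remaining letters of $v_b$. Each has one action, leading to the next state, except that the action of the last state leads to a specified set of *targets*. A hub *offers* a move by having an action whose only outcome is the first state of the chain. Several hubs may offer the same move.
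- The *entry* of a hub $t$ is a chain of $|u|$ new states, labelled by $u$, with the single target $t$.

We describe infinite graphs in which only finitely many states are reachable from each state. The part reachable from the first state of the entry of $t$ is a finite turn-based domain $D(t)$. The truth of a formula at a state depends only on the part reachable from it, so we may reason in the whole graph.

### 5.2 The Staircase

Suppose that $\varphi$ is not a safety property, and take $u,v,y$ from Lemma 3(a).

**Definition 7 (staircase).** Level 0 has a state $w_0$ that starts a deterministic lasso labelled $y$. It also has a hub $\ell_0$, offering one move $\mathit{stay}_0$ with target $\ell_0$. Each level $i\ge1$ has three hubs $\ell_i,w_i,c_i$, the entries of $\ell_i$ and $w_i$, and four moves:

| move | targets | offered by |
|---|---|---|
| $\mathit{stay}_i$ | $\ell_i$ | $\ell_i,w_i,c_i$ |
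| $\mathit{risk}_i$ | $\ell_{i-1},w_{i-1}$ | $\ell_i,w_i,c_i$ |
| $\mathit{wait}_i$ | $w_i,c_i$ | $w_i$ |
| $\mathit{step}_i$ | $w_{i-1}$ | $c_i$ |

At $w_i$, the planner can wait for a chance to descend safely. This is of no use against a hostile environment, which never grants the chance. It is not needed with a friendly one, which makes the risky descent succeed.

**Lemma 8.** For $i\ge1$, $D(w_i)$ has a plan for $AEA.\varphi$, and $D(\ell_i)$ has no plan for $AE.\varphi$.

**Proof.** In $D(w_i)$, use only $\mathit{wait}$ and $\mathit{step}$ moves. Every finite execution extends to one that has reached $w_0$, and the only continuation of that execution is labelled $uv^ky$ for some $k$.

Given a plan in $D(\ell_i)$, follow the execution in which each $\mathit{risk}_j$ leads to $\ell_{j-1}$. From some point on it uses only $\mathit{stay}$ moves. These have one target, so this execution forms a cone by itself. Its label is $uv^\omega$, which violates $\varphi$. ∎

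For $i\ge1$, call two states of level $i$ *twins* if both are hubs, or if they have the same position in one of the following pairs of chains: $\mathit{stay}_i$ and $\mathit{wait}_i$; $\mathit{risk}_i$ and $\mathit{step}_i$; the two entries.

**Lemma 9.** Twins of level greater than $d$ satisfy the same formulas of ATL\*$[\{EA,(EA)^\omega,EAE\}]$ of depth at most $d$.

**Proof.** Twins have equal labels, which settles $d=0$. Assume the lemma for $d$, and consider $\langle\beta\rangle\psi$ with atoms of depth at most $d$. Colour each state by the atoms it satisfies, so that twins of level greater than $d$ have equal colours. "Win" will mean "$\beta$-win". Write $s\approx t$ if $s$ and $t$ win the same sets $\Psi\subseteq C^\omega$.

We first show that $w_i\approx\ell_i$ for $i>d$. Both $w_i$ and $c_i$ offer all the moves of $\ell_i$, so they win whatever it wins.

For the converse, let $\gamma$ be the colour word of a hub of level $i$ followed by $\mathit{stay}_i$, or equivalently by $\mathit{wait}_i$. By repeating $\mathit{stay}_i$, the hub $\ell_i$ wins $\Psi$ if $\gamma^\omega\in\Psi$, and also if it wins $(\gamma^k)^{-1}\Psi$ for some $k$. Let $\pi$ be a plan from $w_i$ that wins $\Psi$.

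- **Case $\beta=A$.** Follow $\pi$ while it chooses $\mathit{wait}_i$, always taking the outcome $w_i$. If this goes on forever, then $\gamma^\omega\in\Psi$. Otherwise, after $k$ such moves, $\pi$ chooses a move that $\ell_i$ also offers. The subplan at that point wins $(\gamma^k)^{-1}\Psi$ by Lemma 6, and $\ell_i$ can copy it.

- **Case $\beta$ begins with $E$.** The target of $\mathit{step}_i$ is a target of $\mathit{risk}_i$, so $c_i\approx\ell_i$ by Lemma 6. Call a finite execution of $\pi$ an *exit* if it consists of $k\ge0$ moves $\mathit{wait}_i$ and ends either in $c_i$, or in $w_i$ with $\pi$ choosing a different move next. The cones of the exits have dense union. They contain every execution except possibly one, whose colour word is $\gamma^\omega$.

  If $\beta=E$, then either $\gamma^\omega\in\Psi$ or a witnessing execution passes through an exit. If $\beta\ne E$, the witnessing cone of Lemma 4 can be shrunk to lie inside the cone of an exit. Thus either $\gamma^\omega\in\Psi$, or the subplan at some exit wins $(\gamma^k)^{-1}\Psi$. In the latter case $\ell_i$ wins this set too, by $c_i\approx\ell_i$ or by copying the subplan.

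Now let $i>d+1$, and apply Lemma 6 backwards along the chains. Since $w_{i-1}\approx\ell_{i-1}$, the twins in $\mathit{risk}_i$ and $\mathit{step}_i$ are related by $\approx$. Hence $c_i\approx\ell_i\approx w_i$. It follows that the twins in $\mathit{stay}_i$ and $\mathit{wait}_i$, and those in the entries, are related as well. So all twins of level $i$ agree on $\langle\beta\rangle\psi$, and Boolean connectives preserve agreement. ∎

**Theorem 10.** Let $\alpha\in\{AEA,(AE)^\omega,AE\}$, and suppose that $\varphi$ is not a safety property. Every formula of ATL\*$[\{EA,(EA)^\omega,EAE\}]$ that defines $\alpha.\varphi$ on the turn-based domains with at most $n$ states has depth $\Omega(n)$, where the constant depends on $\varphi$. In particular, $\alpha.\varphi$ is not definable in this logic.

**Proof.** The domains $D(w_{d+1})$ and $D(\ell_{d+1})$ have $O(d+1)$ states. By Lemma 8 only the first has a plan for $\alpha.\varphi$. By Lemma 9 their initial states agree on all formulas of depth at most $d$. ∎

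The proof of Lemma 9 places no restriction on $\Psi$. The bound therefore survives if the LTL path formulas of the logic are replaced by arbitrary sets of infinite words over the valuations of their atoms.

### 5.3 The Ladders

Suppose now that $\varphi$ falls under case (b) or case (c) of Lemma 3. For each case we build two graphs, one *with decoys* and one without.

In case (b), let $B_i=\{0^\omega\}$ for all $i\ge0$. In case (c), let $B_i$ consist of the words $r^\omega$ such that $r\in\{0,1\}^+$ contains a 0 and $|r|\le i+1$. In both cases the sets $B_i$ are finite and nondecreasing, contain $0^\omega$, and are closed under deleting the first letter. Moreover,

$$h(rf)\not\models\varphi\qquad\text{for all }r\in\{0,1\}^*\text{ and }f\in B_i.\tag{2}$$

**Definition 8 (ladder).** Each level $i\ge0$ has an *ordinary* hub $o_i^f$ for every $f\in B_i$, two *lucky* hubs $w_i^0,w_i^1$, and the entries of these hubs. Write $\ell_i$ for the ordinary hub with $f=0^\omega$. The moves of level $i$ are the following, where $b\in\{0,1\}$.

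| move | type | targets |
|---|---|---|
| $\mathit{free}_i^{f}$, for $f=bf'\in B_i$ | $b$ | $o_i^{f'}$ |
| $\mathit{lucky}_i^b$ | $b$ | $w_i^0,w_i^1$ |
| $\mathit{paid}_i^b$ | $b$ | $\ell_i,\ell_{i+1}$, and with decoys also $w_i^0,w_i^1$ |

The *own move* of $o_i^f$ is $\mathit{free}_i^f$, and that of $w_i^b$ is $\mathit{lucky}_i^b$. A hub of level $i$ offers its own move, together with all free and paid moves of levels less than $i$.

From a hub of level $i$, only levels at most $i$ are reachable, so the domains $D(t)$ are finite. Paid moves let an ordinary hub imitate a lucky one, but each use may cost a level.

**Lemma 11.** $D(w_i^0)$ has a plan for $(AE)^\omega.\varphi$ in case (b), and for $AE.\varphi$ in case (c). $D(\ell_i)$ has no plan for $AE.\varphi$. Without decoys, it has no plan for $EAE.\varphi$ either.

**Proof.** In $D(w_i^0)$, always choose the own move. The executions correspond homeomorphically to the words $x\in0\{0,1\}^\omega$, with labels $h(x)$. The words with infinitely many 1s form a comeager set, and those with finitely many 0s form a dense set.

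In $D(\ell_i)$, fix a plan and a finite execution $p$ that ends in an ordinary hub. Extend $p$ by giving every move $\mathit{paid}_j^b$ the outcome $\ell_j$. This extension meets only ordinary hubs. Own moves preserve the level and all other moves lower it, so eventually only own moves occur. These have one target each. Hence the cone of $p$ contains a cone consisting of a single execution, and by (2) this execution violates $\varphi$.

Taking $p$ to end at the first hub rules out $AE.\varphi$. Without decoys, every finite execution extends to such a $p$, which rules out $EAE.\varphi$. ∎

Two states have the same *kind* if both are hubs, or they have the same position in two moves of the same type, or they have the same position in two entries. There are finitely many kinds. To each ladder we attach a set $\Delta$ of quantifiers:

| | without decoys | with decoys |
|---|---|---|
| case (b) | $AEA$ | $AEA,\ EA,\ (EA)^\omega,\ EAE$ |
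| case (c) | $AEA,\ (AE)^\omega$ | $AEA,\ (AE)^\omega,\ EA,\ (EA)^\omega,\ EAE$ |

**Lemma 12.** For every formula $\theta$ of ATL\*$[\Delta]$ there is an $N$ such that any two states of the same kind, both of level at least $N$, agree on $\theta$.

**Proof.** We use induction on $\theta$. Propositions and Boolean connectives are immediate. Let $\theta=\langle\beta\rangle\psi$, colour the states by the atoms of $\psi$, and let $N$ work for all these atoms. Call states and moves of level at least $N$ *high*. As before, "win" means "$\beta$-win".

Let $a$ be the colour of the high hubs. Let $\gamma_b$ be the colour word of a high hub followed by a high move of type $b$. Extend $b\mapsto\gamma_b$ to a morphism $\gamma$ on finite and infinite binary words, and write $\Psi/r$ for $\gamma(r)^{-1}\Psi$.

Call a move, of any level, *good for $\Psi$* if its first state wins $a^{-1}\Psi$. Lemma 6 gives two facts.

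- **(F1)** A high hub wins $\Psi$ iff it offers a move that is good for $\Psi$.
- **(F2)** A high move of type $b$ is good for $\Psi$ iff $\Psi/b$ is won by all its targets (when $\beta$ begins with $A$) or by one of them (when $\beta$ begins with $E$).

Call $\Psi$ *easy* if some free or paid move is good for it. Such a move is offered by all hubs of greater level, and ordinary hubs offer only such moves. So (F1) gives a third fact.

- **(F3)** If $\Psi$ is easy, all hubs of sufficiently large level win it. If a high ordinary hub wins $\Psi$, then $\Psi$ is easy.

*Claim. If $\Psi$ is $\omega$-regular and a high lucky hub $w_i^b$ wins $\Psi$, then $\Psi$ is easy.*

Suppose that $\Psi$ is not easy. The following three cases cover every $\beta\in\Delta\cup\{A,E\}$.

**Case $\beta=E$.** Take an execution from $w_i^b$ whose colour word is in $\Psi$. It uses lucky moves of level $i$, either forever or until it uses a free or paid move $m$ of lower level. Start instead from $\ell_{i+1}$, and replace each of these initial moves $\mathit{lucky}_i^{b'}$ by $\mathit{paid}_i^{b'}$ with outcome $\ell_{i+1}$. If $m$ exists, continue with $m$ and the rest of the original execution. The colour word is unchanged, so $\ell_{i+1}$ wins $\Psi$. This contradicts (F3).

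**Case $\beta$ begins with $E$, with decoys.** By (F1), the move $\mathit{lucky}_i^b$ is good for $\Psi$. Its targets are among those of $\mathit{paid}_i^b$. By (F2) this paid move is also good for $\Psi$, a contradiction.

**Case $\beta$ begins with $A$.** For any set $\Phi$ and bit $b'$, if $\Phi/b'$ is easy then so is $\Phi$. Indeed, by (F3) all targets of $\mathit{paid}_j^{b'}$ win $\Phi/b'$ when $j$ is large, and (F2) applies. It follows that

$$\Psi/r\text{ is not easy, for every }r\in\{0,1\}^*.\tag{3}$$

Let $\pi$ be a plan from $w_i^b$ that wins $\Psi$. After lucky moves whose types spell $r$, its subplan wins $\Psi/r$, so its next move is good for $\Psi/r$. By (3), that move is again lucky. Thus $\pi$ uses only lucky moves. Its executions correspond homeomorphically to the words $x\in\{0,1\}^\omega$, with colour words $\gamma(bx)$. Consider the $\omega$-regular set

$$X=\{x:\gamma(bx)\in\Psi\}.$$

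If $\beta$ is $A$ or $AEA$, then $X$ contains a cone, and hence a word $r0^\omega$. If $\beta=(AE)^\omega$, we are in case (c) and $X$ is comeager. The words of $X$ with infinitely many 0s then form a nonempty $\omega$-regular set, which has an ultimately periodic member.

Either way, $X$ contains a word $rf$ with $f\in B_j$ for some $j\ge N$. By always choosing own moves, the hub $o_j^f$ produces a single execution, whose colour word $\gamma(f)$ lies in $\Psi/br$. By (F3), $\Psi/br$ is easy. This contradicts (3) and proves the claim.

By the claim and (F3), an $\omega$-regular set is won either by all hubs of sufficiently large level or by no high hub. Applied to the set $\Psi$ defined by $\psi$, this settles the hubs.

Any other state $s$, of level $i\ge N$, lies on a chain whose targets are hubs of level at least $i$. Let $e$ be the colour word from $s$ to the end of the chain. It depends only on the kind of $s$. By Lemma 6, $s$ wins $\Psi$ iff all, or some, of the targets win $e^{-1}\Psi$. All hubs of sufficiently large level agree on this set, so for large $i$ the answer depends only on the kind of $s$. Take the largest threshold over the finitely many kinds. ∎

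**Theorem 13.** In each row below, $\alpha.\varphi$ is not definable in ATL\*$[\Gamma]$, even on turn-based domains.

| $\varphi$ | $\alpha$ | $\Gamma$ |
|---|---|---|
| not persistence | $(EA)^\omega$ or $EAE$ | $EA,\ AEA$ |
| not persistence | $(AE)^\omega$ or $AE$ | $EA,\ AEA,\ (EA)^\omega,\ EAE$ |
| not recurrence | $EAE$ | $EA,\ AEA,\ (EA)^\omega,\ (AE)^\omega$ |
| not recurrence | $AE$ | all quantifiers of (1) except $AE$ |

**Proof.** Use case (b) for the first two rows and case (c) for the last two. Use decoys in the second and fourth rows. By Lemma 11 and the implications between quantifiers, $D(w_i^0)$ has a plan for $\alpha.\varphi$ and $D(\ell_i)$ has none.

In each row $\Gamma={\downarrow}\Delta$. By Theorem 7, a defining formula could be taken in ATL\*$[\Delta]$. By Lemma 12, it would have the same value at the initial states of the two domains for large $i$. ∎

### 5.4 The Classification

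**Definition 9 (degree).** The goals $A.\varphi$, $E.\varphi$ and $EA.\varphi$ have *degree* $EA$. The degree of any other goal $\alpha.\varphi$ is the entry in column $\alpha$ below.

| class of $\varphi$ | example | $AEA$ | $(AE)^\omega$ | $AE$ | $(EA)^\omega$ | $EAE$ |
|---|---|---|---|---|---|---|
| safety | $\mathrm Gq$ | $EA$ | $EA$ | $EA$ | $EA$ | $EA$ |
| obligation, not safety | $\mathrm Fq$ | $AEA$ | $AEA$ | $AEA$ | $EA$ | $EA$ |
| recurrence, not persistence | $\mathrm{GF}q$ | $AEA$ | $(AE)^\omega$ | $(AE)^\omega$ | $(EA)^\omega$ | $(EA)^\omega$ |
| persistence, not recurrence | $\mathrm{FG}q$ | $AEA$ | $AEA$ | $AE$ | $EA$ | $EAE$ |
| neither | $\mathrm{GF}p\wedge\mathrm{FG}q$ | $AEA$ | $(AE)^\omega$ | $AE$ | $(EA)^\omega$ | $EAE$ |

We have now assembled everything needed for the main theorem.

**Theorem 14.** A goal $\alpha.\varphi$ is definable in ATL\*$[\Gamma]$ if and only if its degree belongs to ${\downarrow}\Gamma$. The same holds when only turn-based domains are considered.

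**Proof.** Let $\delta$ be the degree. By Lemma 5, the goal is equivalent to $\delta.\varphi$, $A.\varphi$ or $E.\varphi$. If $\delta\in{\downarrow}\Gamma$, it is therefore definable by Theorem 7.

Otherwise $\delta\ne EA$, and $\Gamma\subseteq\{\beta:\delta\not\preceq\beta\}$. For $\delta=AEA$, this set is $\{EA,(EA)^\omega,EAE\}$ and Theorem 10 applies. For $\delta=(EA)^\omega$, $(AE)^\omega$, $EAE$ and $AE$, it is the set in the first, second, third and fourth row of Theorem 13, respectively. In each case Definition 9 shows that $\alpha$ and $\varphi$ meet the hypotheses. ∎

**Corollary 15.** ATL\*$[\Gamma']$ is at least as expressive as ATL\*$[\Gamma]$ if and only if ${\downarrow}\Gamma\subseteq{\downarrow}\Gamma'$. Up to expressive power there are exactly nine such logics, and the largest is obtained precisely when $AE\in\Gamma$.

**Proof.** The formula $\varphi=(q\wedge\mathrm{GF}q)\vee(\neg q\wedge\mathrm{FG}q)$ is neither a recurrence nor a persistence property. So $\alpha.\varphi$ has degree $\alpha$ for each $\alpha$ in (1), and the first statement follows from Theorems 7 and 14.

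A set ${\downarrow}\Gamma$ consists of the first $k\in\{1,2,3\}$ quantifiers of the lower row of (1) and the first $j\in\{0,\dots,k\}$ of the upper row. There are $2+3+4=9$ choices. ∎

**Corollary 16.** The goals definable in ATL\* are exactly:

- $A.\varphi$, $E.\varphi$ and $EA.\varphi$, for every $\varphi$;
- $AEA.\varphi$, $(AE)^\omega.\varphi$ and $AE.\varphi$, for safety properties;
- $(EA)^\omega.\varphi$, for persistence properties;
- $EAE.\varphi$, for obligation properties.

As languages of properties of domains, ATL\* and the statements "there is a plan for $\alpha.\varphi$" are incomparable.

**Proof.** The list is Theorem 14 for $\Gamma=\emptyset$, and it omits $AE.\mathrm Fq$. Conversely, the existence of a plan is preserved when actions are added to a domain, whereas the ATL\* formula $\neg\langle E\rangle\mathrm Xq$ is not. ∎

## 6. Two Specific Cases: Reachability and Probabilistic Domains

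### 6.1 Strong Cyclic Reachability

For reachability, Theorem 10 is tight up to a constant factor. The upper bound is the familiar pruning iteration (Daniele et al., 1999; Cimatti, Pistore, Roveri, & Traverso, 2003), written as a formula.

**Theorem 17.** The least depth $d$ of an ATL\* formula that defines $AE.\mathrm Fq$ on the turn-based domains with at most $n$ states satisfies $(n-11)/7<d\le2n$.

**Proof.** Build the staircase with $u=\emptyset$, $v=\emptyset\emptyset$ and $y=\{q\}^\omega$, where $\emptyset$ is the empty valuation. Then $D(w_{d+1})$ and $D(\ell_{d+1})$ have at most $7(d+1)+4$ states each. Lemmas 8 and 9 give $7d+11>n$.

For the upper bound, let $Y_0=\mathit{true}$ and

$$Z_j=\langle E\rangle(Y_j\,\mathrm U\,q),\qquad Y_{j+1}=\langle A\rangle\big((Z_j\,\mathrm U\,q)\vee\mathrm GZ_j\big).$$

The formula $Y_n$ has depth $2n$. Viewed as sets of states, all these formulas contain the $q$-states, and $Y_{j+1}\subseteq Z_j\subseteq Y_j$. With at most $n$ states, it follows that $Y_{n+1}=Z_n=Y_n$.

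Every state that a strong cyclic plan visits, up to the first occurrence of $q$, itself has a strong cyclic plan. By induction on $j$, the states with such plans therefore lie in every $Y_j$ and $Z_j$.

Conversely, every state of $Y_n$ has a path to $q$ within $Y_n$. Consider a state of $Y_n$ that does not satisfy $q$. If its actions have single outcomes, choose one that starts a shortest such path. Otherwise it has one action. All outcomes of that action lie in $Y_n$, because the state lies in $Y_{n+1}$, and one of them is closer to $q$. These choices form a strong cyclic plan. ∎

### 6.2 Markov Decision Processes

Assigning positive probabilities to the outcomes turns a domain into a Markov decision process. In a finite Markov chain, an $\omega$-regular set has probability one iff it is comeager (Varacca & Völzer, 2006). Deterministic finite-memory plans attain the optimal probability of an LTL formula (Baier & Katoen, 2008). They also suffice for the goals $\alpha.\varphi$, whose solutions form a regular tree language (Pistore & Vardi, 2007).

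Hence $\langle(AE)^\omega\rangle\psi$ says that $\psi$ can be achieved almost surely, and $\langle(EA)^\omega\rangle\psi$ that it can be achieved with positive probability. Theorem 14 then gives three statements about finite turn-based processes, with negation and arbitrary nesting allowed.

- Almost-sure reachability is not definable from the modalities "surely", "possibly" and "with positive probability".
- Almost-sure $\mathrm{GF}q$ remains undefinable when almost-sure reachability is added.
- $AE.\mathrm{FG}q$ remains undefinable when the almost-sure modality is added for all LTL formulas.

## 7. Related Works and Concluding Remarks

We have determined which goals of Pistore and Vardi (2007) can be reduced to which others by nesting. Their results on reachability and maintainability are the first instances of the collapses in Lemma 5. Theorem 14 shows that, for every LTL formula, such collapses and the translations of Theorem 7 are all that is possible.

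Alur et al. (2002) observe that ATL\* cannot express every branching property of the execution tree of a strategy. Their example asks for two executions with different properties. Jamroga and Murano (2014) compare ATL\* with module checking in the same spirit. Our lower bounds concern a single LTL formula under a single path quantifier, and they also hold against proper extensions of ATL\*.

The closest work is on qualitative logics for Markov decision processes. Chatterjee, de Alfaro, Faella, and Legay (2009) compare the *equivalences on states* induced by such logics and by ATL\*. The equivalences differ in general, but they coincide on finite turn-based processes. In that setting no fixed pair of states can separate the logics, so we use sequences of domains, in the tradition of Emerson and Halpern (1986). Chatterjee, Chmelík, and Daca (2014) show that the preorder induced by qualitative properties is finer than the intersection of simulation and alternating simulation. The staircase exhibits a related gap that persists through any fixed number of rounds of nesting.

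The translations use known ideas. Recovering the history through a star-free description of prefixes underlies memoryful logics (Kupferman & Vardi, 2006). The definability of $EA$ also follows from the equivalence of memoryful ATL\* and ATL\* (Mogavero, Murano, & Vardi, 2010). Equivalences (v) and (vi) adapt the reduction of probabilistic verification to the reachability of accepting components (Courcoubetis & Yannakakis, 1995).

Strong cyclic reachability can be expressed as strong planning under a fairness assumption that names the states and actions of the domain (see Aminof, De Giacomo, & Rubin, 2020). By Corollary 16, no domain-independent assumption can play this role on the unmodified domain, even if its atoms are ATL\* formulas. Reductions that transform the domain are outside the scope of our lower bounds.

Our translations pass through first-order logic and make no attempt to keep formulas small. We leave their optimal size open, already for the elimination of $EA$.
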